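# An $O(\sqrt k)$-approximation algorithm for $k$-dimensional assignment problems with tree or tour costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We are given a complete $k$-partite graph with $p$ vertices in each class and nonnegative edge lengths satisfying the triangle inequality. The vertices are to be partitioned into $p$ cliques of minimum total cost, where a clique costs the length of its shortest spanning tree or of its shortest tour. For both costs, the multiple-hub heuristic of Bandelt, Crama and Spieksma has worst-case ratio about $k/2$. We give a randomized algorithm with expected ratio $O(\sqrt k)$. The implied constant is absolute, so the ratio depends neither on $p$ nor on the range of the edge lengths. The expected running time is polynomial, also when $k$ is part of the input.

*Key words:* Multi-dimensional assignment; Triangle inequality; Randomized rounding; Lipschitz extension; Electrical flows

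## 1. Introduction

Let $X_0,\dots,X_{k-1}$ be disjoint sets of size $p$, let $V$ be their union, and let $d$ be a nonnegative length function on the edges of the complete $k$-partite graph with these classes. A *clique* contains one vertex of every class, and an *assignment* is a partition of $V$ into cliques. We seek an assignment $M$ minimizing $c(M)=\sum_{Q\in M}c(Q)$, where $c(Q)$ is determined by the edge lengths inside $Q$. Throughout, $d$ satisfies the triangle inequality on every triangle of the graph.

Crama and Spieksma [8] showed that such problems are NP-hard already for $k=3$. Bandelt, Crama and Spieksma [2] treated general $k$ with *hub heuristics*, which match one class optimally to each of the others. For sum and star costs they obtained the ratio $2-2/k$. For tree and tour costs they obtained $k/2$ for even $k$ and $(k-1/k)/2$ for odd $k$, and showed this to be tight for their heuristic [2, Theorem 3.3]. Queyranne and Spieksma [17] studied decomposable costs in multi-index transportation problems. For $p=2$, constant ratios are known for tree and tour costs [1, 15]. We know of no published ratio $o(k)$ for arbitrary $p$.

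We reduce the ratio for tree and tour costs to $O(\sqrt k)$. The constants are large and have not been optimized, so the gain over [2] is asymptotic in $k$. We do not settle the question, raised in [2], whether a constant ratio is attainable.

Section 2 fixes notation, and Section 3 states the algorithm and the theorem. Sections 4–10 contain the proof.

## 2. Cost functions and flows

The *tree cost* $\operatorname{mst}(Q)$ of a clique is the length of a minimum spanning tree of $Q$. Its *tour cost* is the length of a shortest tour through $Q$, and is at least its tree cost. It therefore suffices to find an assignment, with a tour for each clique, of expected total length $O(\sqrt k)\,\mathrm{opt}$, where $\mathrm{opt}$ is the optimal tree cost.

**Passing to a metric.** Let $k\ge3$, and let $d^*$ be the shortest-path distance. A shortest path with fewest edges has no three consecutive vertices in distinct classes, so it alternates between two classes.

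Let $u,v,w$ lie in distinct classes. Take such paths from $u$ to $v$ and from $v$ to $w$, and let $v'$ be the second vertex of the latter. The first path avoids the class of $v'$, so $d(u,v')\le d^*(u,v)+d(v,v')$. The second avoids the class of $u$, whence $d(u,w)\le d^*(u,v)+d^*(v,w)$. Exchanging $v$ and $w$ gives
$$d(u,v)\le d^*(u,w)+d^*(w,v)\le d^*(u,v)+2d^*(v,w).$$
So the $d$-length of a tour through a clique is at most three times its $d^*$-length. As $d^*\le d$, we may replace $d$ by $d^*$.

**Normalization.** The single-hub heuristic gives an assignment of tree cost $U_0\le(k-1)\mathrm{opt}$ [2, Theorem 3.1]. We return it if $U_0=0$ or if $k$ is below an absolute constant. So let $k$ be large, and put
$$K=k^{100},\qquad \gamma=1/\lceil\log^2k\rceil,\qquad t=\gamma^{-3}.$$
The symbol $\tilde O$ hides powers of $\log k$.

We ensure $|V|\ge K$ by adding $K$ cliques at one remote point. We then add $U_0/(k|V|)$ to the distance between any two distinct vertices. This makes $d$ a metric and at most doubles $\mathrm{opt}$.

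We run the algorithm for $O(\log k)$ values of a parameter $G$, one of which satisfies $\mathrm{opt}\le G\le2\,\mathrm{opt}$, and keep the best outcome. The single-hub assignment is kept as a candidate, so the output never mixes added and original vertices. We analyse the correct value of $G$.

**Flows.** The vertices of $X_0$ are called *hubs*. Let $I=\{1,\dots,k-1\}$, and write $i(x)$ for the class of a non-hub $x$. A *charge* $b$ assigns a vector in $\mathbb R^I$ to each vertex, and $b(S)$ is its sum over $S$. A *flow* $f$ assigns a vector in $\mathbb R^I$ to each oriented edge of the complete graph, and $\partial f$ is its net outflow. Put
$$\|f\|_d=\sum_e d(e)|f_e|_\infty,\qquad \deg_f(v)=\sum_{e\ni v}|f_e|_\infty,\qquad \|b\|_d=\min\{\|f\|_d:\partial f=b\}.$$
The last quantity is a norm on charges of sum zero, computable by linear programming. We omit the subscript $d$ when possible. With $\langle b,g\rangle=\sum_v b(v)\cdot g(v)$, we have
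$$|\langle\partial f,g\rangle|\le\sum_{e=uv}|f_e|_\infty\,|g(u)-g(v)|_1. \tag{2.1}$$

Let $\mu$ be the charge whose coordinate $i$ is $1$ on $X_i$, $-1$ on $X_0$, and $0$ elsewhere. A set $S$ is *balanced* if $\mu(S)=0$. Routing along a spanning tree shows that $\|\mu|_Q\|\le\operatorname{mst}(Q)$ for every clique $Q$. In particular $\|\mu\|\le G$.

We write $B(v,r)$ for a closed ball in $V$ and $\delta(S)$ for the set of edges leaving $S$. For a graph or capacity vector $a$, its total length is $d(a)$.

## 3. The approximation algorithm and its performance

The algorithm first distributes the non-hubs fractionally over the hubs, so that every hub holds nearly one unit of every class. It then removes the imbalance by letting pairs of hubs exchange what they hold.

*Step 1.* Partition $V$ into balanced parts that are cheap to span (Section 4).

*Step 2.* Compute a fractional solution by linear programming (Section 5).

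*Step 3.* Partition $V$ randomly into small clusters, and group these into depots (Section 6).

*Step 4.* Sample cliques from the fractional solution, and use them to distribute the non-hubs (Section 7).

*Step 5.* Find a cheapest flow of bounded degree that cancels the imbalance between depots (Section 8), and round it to a network (Section 9).

*Step 6.* Realize the network by links between hubs, and solve $k-1$ bipartite matching problems (Section 10).

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. If $c$ is the tree or the tour cost function, then on every instance satisfying the triangle inequality the algorithm returns an assignment $M$ with*
$$\mathbb E\,c(M)\le C_0\sqrt k\cdot c(M_{\rm opt}).$$
*Its expected running time is polynomial in $k$, $p$ and the encoding length of $d$. (See (10.2) below.)*

The factor $\sqrt k$ comes from extending a dual solution with values in $\ell_1^{k-1}$ (Lemma 8.2). The extension begins with the classical averaging over signs that bounds the projection constant of this space; see Grünbaum [14]. Other steps lose logarithmic factors or a small power of $k$. Much of the proof serves to make those losses add to $\sqrt k$ instead of multiplying it.

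## 4. Balanced parts

We use the moat-growing method of Goemans and Williamson [13], with the pruning rule of Bateni, Hajiaghayi and Marx [3].

Start with singleton sets. Each current set is active or inactive according to some rule, and an inactive set stays inactive until it is merged. A variable $y_S$ grows at unit rate for every active set $S$. When $\sum_{S:e\in\delta(S)}y_S$ reaches $d(e)$ on an edge between two current sets, add $e$ to a forest and merge the two sets. Stop when no set is active. Then, as long as some once-inactive set is left by exactly one forest edge, delete that edge.

Let $\mathcal L$ be the laminar family of once-inactive sets left by no remaining edge. Two facts hold for every rule.

1. *The forest has length at most $2\sum_Sy_S$.* At any time, contracting the current sets gives a forest without inactive leaves. So the active sets have average degree at most two.
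2. *Two vertices are connected in the forest if and only if no member of $\mathcal L$ separates them.* Indeed, the final sets belong to $\mathcal L$. If the path between two vertices loses an edge, then the first such edge was the only edge of the path leaving the corresponding set. That set separates the two ends.

**Lemma 4.1.** *One can find a forest $F_0$ with $d(F_0)=O(G\log k)$ whose components $S$, called parts, are balanced and satisfy $\sum_S\|\mu|_S\|\le3G$.*

*Proof.* Write $U=\sum_S\|\mu|_S\|$. We first achieve $U\le3kG$.

Take $f$ with $\partial f=\mu$ and $\|f\|\le G$. Call $S$ active if $\sum_{e\in\delta(S)}|f_e|_\infty\ge1$. Then $\sum y_S\le\|f\|$, so the forest has length at most $2G$. Since $\mu$ is integral, the members of $\mathcal L$ are balanced. Each component is a member of $\mathcal L$ minus its maximal proper submembers, and is therefore balanced too.

Fix $i\in I$. Decomposing $f_i$ into paths gives a fractional perfect matching between $X_i$ and $X_0$. It costs at most $G$ and has weight less than one across each member of $\mathcal L$.

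Process the members from small to large. Let $S$ be the component belonging to the current member. Smaller members are no longer crossed, so pairs with exactly one end in $S$ have total weight less than one. By balance, half of this weight has its $X_i$-end in $S$. Exchange partners between the two halves, so that no pair leaves $S$. This adds at most $\operatorname{diam}S$ to the cost and does not increase the weight across any member.

The final matching stays inside components and costs at most $3G$. Summing over $i$ gives $U\le3kG$.

We now reduce $U$ by prize-collecting clustering, following [3]. Contract the parts, and give part $S$ the budget $4G\|\mu|_S\|/U$. A set is active while it contains a part with unspent budget, and such a part pays for its growth. The new edges have length at most $8G$.

Let $H$ be the union of the spanning trees of an optimal assignment. Call a part *exhausted* if $H$ leaves every set for which that part paid. The budgets of exhausted parts total at most $d(H)\le G$. Hence their norms total at most $U/4$.

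Two non-exhausted parts $S,S'$ in one component of the contracted $H$ end up connected. Indeed, $S$ paid for a set containing that whole component. A member of $\mathcal L$ containing $S$ but not $S'$ would be a proper subset of this set. The budget of $S$ would then have been spent before the set was formed, a contradiction.

The restrictions of $\mu$ to the components of the contracted $H$ have total norm at most $G$. Removing the exhausted parts, and counting them separately, adds at most $2\cdot U/4$. So the new value is at most $G+U/2$. After $\lceil\log_23k\rceil$ rounds, $U\le3G$. ∎

## 5. Fractional cliques

A *type* is a pair $\theta=(h,r)$, where $h$ is a hub and $r$ is the distance from $h$ to some vertex. Let $\mathcal P$ be the polytope of nonnegative numbers $z_\theta$, $P(\theta,v)$ and edge capacities $a_\theta$ satisfying the following conditions.

* $P(\theta,\cdot)$ vanishes outside $B(h,r)$ and has sum $z_\theta$ on each class, and $P(\theta,h)=z_\theta$.
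* $\sum_\theta P(\theta,v)=1$ for every $v$.
* For each $i\in I$, the capacities $a_\theta$ admit a flow from $h$ that delivers $P(\theta,x)$ to every $x\in X_i$.
* $\sum_\theta(rz_\theta+d(a_\theta))\le2G$.

An optimal assignment gives a point of $\mathcal P$, with its spanning trees as capacities.

**Lemma 5.1.** *One can find a point of $\mathcal P$ and, for each $\theta$ with $z_\theta>0$, an efficiently samplable random clique $Q_\theta$, such that*
$$\Pr[v\in Q_\theta]=P(\theta,v)/z_\theta,\qquad \sum_\theta z_\theta\,\mathbb E\operatorname{mst}(Q_\theta)=\tilde O(k^{1/8})G.$$

*Proof.* Introduce a variable $y_{\theta,Q}\ge0$ for every subset $Q\subseteq B(h,r)$ of a clique with $h\in Q$. Minimize $\sum y_{\theta,Q}\operatorname{mst}(Q)$ over these variables and over $\mathcal P$, subject to $\sum_{Q\ni x}y_{\theta,Q}\ge P(\theta,x)$ for all non-hubs $x$. The optimum is at most $G$. The dual maximizes $\min_{\mathcal P}\sum u_\theta(x)P(\theta,x)$ over $u\ge0$, subject to $u_\theta(Q)\le\operatorname{mst}(Q)$.

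Charikar et al. [6] approximate in polynomial time, within $O(k^{1/8})$, the cheapest directed tree joining a root to at least $q$ of $k$ terminals. If $Q$ minimizes $\operatorname{mst}(Q)/u_\theta(Q)$, then for some $q$ it contains $q$ vertices of value at least $u_\theta(Q)/(q(1+\ln k))$. Try every $q$ and every threshold, with one terminal per class, attached to the vertices of that class in $B(h,r)$ that reach the threshold. This approximates the minimum ratio within a factor $A=\tilde O(k^{1/8})$.

Thus we either find a violated dual constraint or know that $u/A$ is feasible, in which case $u$ has value at most $AG$. As in [5], the ellipsoid method then generates polynomially many constraints that exclude the dual value $2AG$. The primal restricted to the corresponding columns has value at most $2AG$. By splitting columns and deleting vertices, we make all covering constraints tight, at most doubling the cost.

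To generate $Q_\theta$, let the sets $Q$ arrive in a Poisson process at rates $y_{\theta,Q}/z_\theta$. For each class in $I$, take its vertex in the first set that meets it, and add $h$. This is the correlated sampling of [16].

Each class is met at rate one, so the marginals are correct. In expectation, at most one class has not been met by time $\ln k$. Hence
$$z_\theta\,\mathbb E\operatorname{mst}(Q_\theta)\le2\ln k\sum_Qy_{\theta,Q}\operatorname{mst}(Q)+2rz_\theta.\qquad∎$$

From now on, types with $z_\theta=0$ are ignored.

## 6. Clusters and depots

Let $\rho(v)$ be the least radius with $|B(v,\rho(v))|\ge K$. This function is positive and 1-Lipschitz.

**Clusters.** We adapt the partition of Calinescu, Karloff and Rabani [4]. Choose a random order of $V$ and a uniform $\alpha\in[1/8,1/4]$. Assign each $v$ to the first $u$ with $d(u,v)\le\alpha\rho(u)$. The vertices assigned to $u$ form a *cluster* $C$, and we put $\rho_C=\rho(u)$. Then $|C|<K$, $\operatorname{diam}C\le\rho_C/2$, and $\frac34\rho_C\le\rho(v)\le\frac54\rho_C$ on $C$. We claim that
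$$\Pr[B(v,r)\text{ meets several clusters}]=O(\log k)\,r/\rho(v). \tag{6.1}$$

We may assume $r\le\rho(v)/4$. A vertex $u$ able to capture part of the ball then lies within $\frac23\rho(v)$ of $v$. There are fewer than $K$ such candidates, and each has $\rho(u)\ge\rho(v)/3$. Sort them by $d(u,B(v,r))/\rho(u)$.

For the $j$th candidate to be the first to reach the ball, and to split it, two things must happen. The number $\alpha$ must lie in an interval of length $6r/\rho(v)$, and the candidate must precede the previous $j-1$ in the random order. Summing $48r/(j\rho(v))$ over $j$ proves (6.1).

Put $\bar d(u,v)=d(u,v)+\rho_C+\rho_{C'}$ for vertices in distinct clusters $C,C'$, and $\bar d=d$ inside a cluster. This is a metric, and (6.1) gives
$$\mathbb E\,\bar d(u,v)=O(\log k)\,d(u,v). \tag{6.2}$$

A type $\theta=(h,r)$ is *cut* if $B(h,r)$ meets several clusters. Its *scale* $\ell_\theta$ is the least integer power of two that is at least $r+\rho(h)$. By (6.1),
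$$\Lambda:=\sum_{\theta\text{ cut}}z_\theta\ell_\theta\quad\text{satisfies}\quad\mathbb E\Lambda=O(G\log k). \tag{6.3}$$

**Depots.** Scan the vertices by nondecreasing $\rho$, selecting $o$ whenever $B(o,\rho(o))$ misses the balls already selected. Every cluster $C$ can then be allotted to a selected $o$ with $\rho(o)\le\rho_C$ and $C\subseteq B(o,3\rho_C)$.

Sort the clusters allotted to $o$ by nondecreasing $\rho_C$. Divide them into consecutive groups of between $K$ and $2K$ vertices, of which the last may be smaller. Each group is a *depot* $D$. Let $s(D)$ be the least $\rho_C$ in it. We add $D$ to the metric space as a pendant point at distance $s(D)$ from $o$. Write $\pi v$ for the depot containing $v$. Then
$$d(v,\pi v)\le4\rho_C\le6\rho(v)\ \ (v\in C),\qquad d(\pi u,\pi v)\le4\bar d(u,v),\qquad d(D,D')\ge s(D)+s(D')\ \ (D\ne D').$$
In particular, $d(h,\pi v)\le7\ell_\theta$ for $\theta=(h,r)$ and $v\in B(h,r)$.

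The *pool* of $D$ is the vertex set of the preceding group, or $B(o,\rho(o))$ if $D$ is the first group. It has at least $K$ vertices, all within $4s(D)$ of $D$. Every vertex lies in at most two pools.

## 7. Distributing the vertices

Independently of the clusters, let copies of each $Q_\theta$ arrive in a Poisson process at rate $z_\theta$. Every vertex is hit at rate one. Each non-hub $x$ issues $t$ *tokens* of weight $1/t$, one for each of the first $t$ arrivals containing it.

A token $j$ has a vertex $x_j$, a type, and an initial hub $h_j$, namely the hub of its type. An arrival contains only one vertex of each class. So the types of the tokens of one class are independent, with distributions $P(\cdot,x_j)$.

An arrival is *early* if it occurs by time $2t$. A token is *late* if its arrival is not early. This has probability at most $k^{-10}$, independently of its type.

Some tokens will be moved to other hubs $h'_j$. Afterwards, let $b_i(h)+1$ be the weight of class $i$ held by hub $h$, and let $b$ vanish on non-hubs. Let $\hat b(D)$ be the sum of $b$ over depot $D$.

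**Lemma 7.1.** *The tokens can be moved so that $|b(h)|_\infty\le\gamma$ for all hubs, $|\hat b(D)|_\infty\le k^{60}$ for all depots, and*
$$\mathbb E\sum_{j\text{ moved}}\big(\bar d(x_j,h_j)+\bar d(x_j,h'_j)\big)\le G/k^5. \tag{7.1}$$

*Proof.* For each class, minimizing this sum under the stated bounds is a minimum-cost flow problem with integral capacities. It suffices to exhibit a cheap fractional solution.

Fix the clusters, and draw independent copies $h''_j$ of the $h_j$. A *site* is a single hub, with threshold $\gamma t$, or the set of hubs of a depot, with threshold $tk^{60}$. Each site $\sigma$ has a counter, initially zero, and *freezes* when the absolute value of its counter reaches its threshold.

Process the tokens in order. If $h_j$ or $h''_j$ lies in a frozen site, send $j$ to $h''_j$. Otherwise keep $j$ at $h_j$, and add $1[h_j\in\sigma]-1[h''_j\in\sigma]$ to the counter of each site $\sigma$.

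By symmetry, each counter is a martingale with increments in $[-1,1]$ and total conditional variance at most $v=2t|\sigma|$. Freedman's inequality [11] bounds the probability of reaching $\pm a$ by $2\exp(-a^2/(2v+2a))$. So every site freezes with probability at most $k^{-10}$.

The final number of tokens at $\sigma$ is its counter plus the number of $h''_j$ in $\sigma$. The latter has mean $t|\sigma|$. Averaging over the $h''_j$ therefore gives a feasible fractional solution.

Given $(h_j,h''_j)$, the first alternative occurs for token $j$ with probability at most $4k^{-10}$. The expected cost over all classes is thus
$$O(tk^{-10})\sum_{\theta,x}P(\theta,x)\bar d(h,x)=O(tk^{-9})(G+\Lambda).$$
Now apply (6.3). ∎

The *base graph* $T_h$ of a hub $h$ consists of the following:

* the vertex $h$ and minimum spanning trees of the early arrivals containing it;
* the edges $hx_j$ for late tokens with $h_j=h$;
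* the edges $hx_j$ for tokens moved to $h$.

It is connected, and contains the vertices of all tokens held by $h$ initially or finally. By Lemma 5.1, (6.2) and (7.1),
$$W:=\sum_h\bar d(T_h)\quad\text{satisfies}\quad\mathbb EW=\tilde O(k^{1/8})G. \tag{7.2}$$
Routing each token along the base graph of its final hub shows that $\|b-\mu\|_{\bar d}\le2W$. Hence
$$\mathbb E\|b\|_{\bar d}=\tilde O(k^{1/8})G. \tag{7.3}$$

## 8. A flow between the depots

For a depot $D$ and a power of two $\ell$, call $(D,\ell)$ *heavy* if
$$\sum_{\theta\text{ cut},\ \ell_\theta\ge\ell}\ \ \sum_{\pi v=D}P(\theta,v)>k^4.$$
Let $n_\ell$ be the number of heavy pairs of scale $\ell$. Summing the defining inequalities gives
$$\sum_\ell\ell n_\ell\le2\Lambda/k^3. \tag{8.1}$$

For a cut type $\theta$, a vertex $v$ with $P(\theta,v)>0$ is *heavy* if $(\pi v,\ell_\theta)$ is heavy, and *light* otherwise. For each depot $D$,
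$$\sum_{\theta\text{ cut}}\ \sum_{v\text{ light},\ \pi v=D}P(\theta,v)\le k^4. \tag{8.2}$$
If $\theta$ has a heavy vertex $v$, fix one and call $(\pi v,\ell_\theta)$ the *home* of $\theta$.

For each $\ell$, join the depot of every heavy vertex of a type of scale $\ell$ to the home depot of that type. Keep a spanning forest of these edges; its length is at most $14\ell n_\ell$. Add the images under $\pi$ of $F_0$ and of all base graphs. The connected components $\Gamma$ of the resulting graph on the depots are called *regions*. Shortcutting gives a forest $F$ with one spanning path per region and
$$\mathbb E\,d(F)=\tilde O(k^{1/8})G. \tag{8.3}$$

**Proposition 8.1.** *There is a flow $f$, using only edges between depots of a common region, with $\partial f=\hat b$ and $\deg_f\le k^{62}$. A cheapest such flow satisfies $\mathbb E\|f\|=O(\sqrt k\,G)$.*

The dual of this linear program maximizes $\langle\hat b,\varphi\rangle-k^{62}|w|$, where $w\ge0$ and $|w|=\sum_Dw(D)$, subject to
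$$|\varphi(D)-\varphi(D')|_1\le d(D,D')+w(D)+w(D')\quad\text{within each region}. \tag{8.4}$$
We bound the dual objective uniformly. The first step is to extend $\varphi$.

**Lemma 8.2.** *Let $(\varphi,w)$ satisfy (8.4), and let $\Gamma$ be a region. There are $\mathbb R^I$-valued functions $\Phi=\Phi^\Gamma$, on all vertices and depots, and $\Psi=\Psi^\Gamma$, on $V$, such that:*

(a) *$|\Phi(u)-\Phi(v)|_1\le\sqrt k\,d(u,v)$, and $|\Phi(D)-\varphi(D)|_1\le\sqrt k\,w(D)$ for $D\in\Gamma$;*

(b) *$|\Psi(u)-\Psi(v)|_1=O(\sqrt k\,d(u,v)+\bar d(u,v))$, and $|\Psi(v)-\Phi(v)|_1=O(\sqrt k\,\rho(v))$;*

(c) *if $D\in\Gamma$ and $d(v,D)+w(D)\le100\rho(v)$, then $|\Psi(v)-\Phi(D)|_1=O(\rho(v)+\sqrt k\,w(D))$;*

(d) *if $\pi v\in\Gamma$, then $|\Psi(v)-\Phi(\pi v)|_1=O(\sqrt k\,w(\pi v))$.*

*Proof.* For $\sigma\in\{\pm1\}^I$, put
$$g_\sigma(v)=\min_{D\in\Gamma}\{\sigma\cdot\varphi(D)+w(D)+d(v,D)\}.$$
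This function is 1-Lipschitz, and (8.4) gives $|g_\sigma(D)-\sigma\cdot\varphi(D)|\le w(D)$ on $\Gamma$. Let $\Phi(v)=\mathbb E_\sigma[\sigma g_\sigma(v)]$ for uniform $\sigma$. By Bessel's inequality, $|\mathbb E_\sigma[\sigma a(\sigma)]|_1\le\sqrt k\max|a|$ for every real function $a$. This proves (a).

Let $\lambda(v)=\min_{D\in\Gamma}\{d(v,D)+w(D)\}$, which is 1-Lipschitz. Let $\nu(v)$ be a depot attaining $\lambda(\pi v)$, chosen as a function of $\pi v$. Then
$$d(v,\nu(v))+w(\nu(v))\le\lambda(v)+12\rho(v). \tag{8.5}$$
Let $\chi(v)$ be $2-\lambda(v)/(100\rho(v))$, truncated to $[0,1]$, and define
$$\Psi=\Phi+\chi\,(\varphi\circ\nu-\Phi).$$
Wherever $\lambda=O(\rho)$, (a) and (8.5) give $|\varphi\circ\nu-\Phi|_1=O(\sqrt k\rho)$. This proves the second part of (b). It also proves the first part when $d(u,v)\ge\frac12\min\{\rho(u),\rho(v)\}$.

For closer pairs, we may assume $\chi(u)>0$. Then $\rho(u)$ and $\rho(v)$ are comparable, $\lambda=O(\rho)$ at both vertices, and $|\chi(u)-\chi(v)|=O(d(u,v)/\rho(u))$. Moreover, $\varphi(\nu(u))-\varphi(\nu(v))$ vanishes if $u$ and $v$ share a cluster. Otherwise it has norm $O(\rho(u))=O(\bar d(u,v))$, by (8.4) and (8.5). The product rule completes (b).

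In (c) we have $\Psi(v)=\varphi(\nu(v))$. This is within $O(\rho(v))$ of $\varphi(D)$ by (8.4) and (8.5), and (a) finishes the estimate.

If $w(\pi v)\ge\rho(v)$, then (d) follows from (a) and (b). Otherwise $\Psi(v)=\varphi(\nu(v))$ and $d(\pi v,\nu(v))+w(\nu(v))\le w(\pi v)$, so (d) follows from (a). ∎

*Proof of Proposition 8.1.* Call a quantity *admissible* if it is at most $Z+O(k^9)|w|$, where $Z$ is a random variable that does not involve $(\varphi,w)$ and has mean $O(\sqrt k\,G)$.

With $\Gamma$ the region of $\pi v$, put $\psi(v)=\Phi^\Gamma(\pi v)$ and $\Psi(v)=\Psi^\Gamma(v)$. By (a) and Lemma 7.1,
$$\langle\hat b,\varphi\rangle\le k^{61}|w|+\langle b,\psi\rangle.$$
So it suffices to show that $\langle b,\psi\rangle$ is admissible.

Let $\hat P(\theta,x)$ be the weight of the tokens of $x$ having type $\theta$. For $\theta=(h,r)$ and a function $g$, possibly depending on $\theta$, write
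$$\Delta g(\theta,x)=g_{i(x)}(h)-g_{i(x)}(x).$$
The sums below run over types and non-hubs.

Before any token is moved, $\langle b,\psi\rangle=\sum(\hat P-P)\Delta\psi$, and uncut types contribute zero. A moved token stays in its region, since $x_j$ belongs to both base graphs. By (a) and (7.1), the moves change $\langle b,\psi\rangle$ by an admissible amount.

**Reference values.** Call an arrival of a cut type *mixed* if it has both heavy and light vertices. Fix a home $(D,\ell)$, and consider the light vertices of the early mixed arrivals with this home. Among their depots, let $D^*$ minimize $w$, and put $\omega=\min\{w(D^*),\ell\}$. If there is no such arrival, put $D^*=D$ and $\omega=\ell$.

The depot $D^*$ lies in the region $\Gamma$ of $D$, within $21\ell$ of the hub of each type with this home. For these types, put $\xi=\Phi^\Gamma(D^*)$.

Let $1_H$ and $1_L$ indicate the heavy and the light vertices of a cut type, and set
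$$\psi^H=(\psi-\xi)1_H,\qquad\Psi^H=(\Psi-\xi)1_H,\qquad\psi^L=\psi-\psi^H.$$
For types without a home, $\psi^H=\Psi^H=0$. We have $\psi^L=(\psi-\Psi)1_L+\Psi-\Psi^H$ and $\sum P\Delta\Psi=-\langle\mu,\Psi\rangle$. Therefore
$$\begin{aligned}\sum_{\rm cut}(\hat P-P)\Delta\psi={}&\langle\mu,\Psi\rangle+\sum_{\rm uncut}P\Delta\Psi+\sum_{\rm cut}(\hat P-P)\Delta\psi^H\\&-\sum_{\rm cut}P\Delta\big((\psi-\Psi)1_L\big)+\sum_{\rm cut}\hat P\Delta\psi^L+\sum_{\rm cut}P\Delta\Psi^H.\end{aligned} \tag{8.6}$$
We show that all six terms are admissible.

**First term.** Each part $S$ of Lemma 4.1 maps into one region. Let $f^S$ be an optimal flow for $\mu|_S$, fixed before the clusters are drawn. By (2.1) and (b), the term is
$$O(1)\sum_S\big(\sqrt k\,\|f^S\|_d+\|f^S\|_{\bar d}\big).$$
It is admissible by Lemma 4.1 and (6.2).

**Second term.** By path decomposition, $a_\theta$ also supports the deliveries to any subset $Y$ of the non-hubs. So for every region $\Gamma$,
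$$\Big|\sum_{x\in Y}P(\theta,x)\Delta\Psi^\Gamma(\theta,x)\Big|=O\big(\sqrt k\,d(a_\theta)+\bar d(a_\theta)\big). \tag{8.7}$$
The sum of the right-hand sides over all types has mean $O(\sqrt k\,G)$. An uncut type lies in one region, so (8.7) applies to it.

**Third term.** Fix the clusters, a class $i$ and a scale $\ell$. Let $m_\ell$ be the sum of $z_\theta$ over cut types of this scale. Form a graph on the $n_\ell$ heavy depots and one extra node per home of scale $\ell$. For a type $\theta$ with home node $*$ and for $x\in X_i$, put
$$\eta(\theta,x)=1_H(h)(\mathbf 1_{\pi h}-\mathbf 1_*)-1_H(x)(\mathbf 1_{\pi x}-\mathbf 1_*).$$
Each of the at most two edges appearing here receives conductance $P(\theta,x)$, and conductances on the same edge add up. Let $L$ be the Laplacian of this network, and let $\zeta=\sum(\hat P-P)\eta$.

The contribution of $(i,\ell)$ is $\zeta\cdot g$, where $g$ equals $\psi_i$ on depots and $\xi_i$ on home nodes. By (a), $g^TLg=O(k\ell^2m_\ell)$.

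The tokens of class $i$ are independent. Writing $c_e$ for conductances and $R_e$ for effective resistances, we obtain
$$\mathbb E\,\zeta^TL^+\zeta\le2\sum_ec_eR_e\le4n_\ell.$$
The last step is Foster's identity: $\sum c_eR_e$ equals the number of nodes minus the number of components.

Use $|\zeta\cdot g|^2\le(\zeta^TL^+\zeta)(g^TLg)$ and sum over $i$ and $\ell$. The third term is then bounded by a variable not involving $(\varphi,w)$, whose conditional mean is
$$O(k^{3/2})\sum_\ell\ell\sqrt{m_\ell n_\ell}\le O(k^{3/2})\Big(\Lambda\sum_\ell\ell n_\ell\Big)^{1/2}=O(\Lambda),$$
by (8.1).

**Fourth term.** Its absolute value is at most $k\sum_{\theta\text{ cut}}\sum_{v\text{ light}}P(\theta,v)|\psi(v)-\Psi(v)|_1$. By (d) and (8.2), this is $O(k^{11/2})|w|$.

**Fifth term.** For an early arrival $Q$ of cut type $\theta$, put
$$\operatorname{toll}(Q)=\sum_{v\in Q\text{ light}}\min\{w(\pi v),\ell_\theta\}.$$
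Consider the pairs $(Q,v)$ occurring in these sums. By (8.2), each depot occurs in at most $2tk^4$ pairs in expectation. Conditioning a Poisson process on one arrival leaves the law of the others unchanged. So the depot of a given pair occurs more than $k^8$ times with probability $\tilde O(k^{-4})$.

Charge such pairs $\ell_\theta$, and charge all other pairs $w(\pi v)$. This shows that
$$\sqrt k\sum_Q\operatorname{toll}(Q)\quad\text{is admissible}. \tag{8.8}$$

An early arrival without light vertices contributes zero to the fifth term. On any other early arrival $Q$, the values of $\psi^L$ are values of a single $\Phi^\Gamma$. They are taken at the depots of the light vertices and, if $Q$ is mixed, at $D^*$.

These depots have a tour of length $O(\bar d(T_Q)+\ell_\theta)$, where $T_Q$ is the spanning tree chosen for $Q$. Each edge $DD'$ of the tour has length $O(\ell_\theta)$. By (a) and (8.4),
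$$|\Phi^\Gamma(D)-\Phi^\Gamma(D')|_1\le d(D,D')+O(\sqrt k)\big(\min\{w(D),\ell_\theta\}+\min\{w(D'),\ell_\theta\}\big).$$
The arrival carries at most one token per class, and $\omega\le\operatorname{toll}(Q)$ if it is mixed. Its contribution is therefore
$$O\big(\bar d(T_Q)+\ell_\theta+\sqrt k\operatorname{toll}(Q)\big).$$
The total is admissible by Lemma 5.1, (6.2), (6.3) and (8.8). Each late token contributes $O(\sqrt k\,\ell_\theta)$ by (a), and these contributions have total mean $O(k^{-8})\mathbb E\Lambda$.

**Sixth term.** Let $\theta=(h,r)$ have its home in $\Gamma$. All its heavy vertices map into $\Gamma$, so
$$\Delta\Psi^H(\theta,x)=1_H(x)\Delta\Psi^\Gamma(\theta,x)+\big(1_H(h)-1_H(x)\big)\big(\Psi^\Gamma(h)-\xi\big)_{i(x)}.$$
The first summand is handled by (8.7). The second contributes at most $m_\theta|\Psi^\Gamma(h)-\xi|_1$, where $m_\theta=z_\theta\Pr[Q_\theta\text{ is mixed}]$. We claim that
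$$|\Psi^\Gamma(h)-\xi|_1=O(\sqrt k\,r+\ell_\theta+\sqrt k\,\omega). \tag{8.9}$$
By (a) and (b), the left side is $O(\sqrt k\,\ell_\theta)$. This suffices if $r\ge\rho(h)$ or $\omega=\ell_\theta$. Otherwise $\ell_\theta\le4\rho(h)$ and $w(D^*)=\omega$. Then $d(h,D^*)+w(D^*)\le88\rho(h)$, and (c) gives (8.9).

The first two summands of (8.9) total $O(\sqrt k\,G+\Lambda)$. For the last, fix a home $(D,\ell)$, and let $m$ be the sum of its $m_\theta$. The number $N$ of its early mixed arrivals is Poisson with mean $2tm$. Chebyshev's inequality gives $\mathbb E(m-N)_+\le1$. Moreover,
$$m\omega\le N\omega+(m-N)_+\ell,$$
and $N\omega$ is at most the total toll of those arrivals. Summing over homes and using (8.1) and (8.8) shows that the sixth term is admissible.

The dual is therefore bounded, by a variable of mean $O(\sqrt k\,G)$. Linear programming duality proves the proposition. ∎

## 9. Rounding the flow

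We need an inequality for electrical networks. It follows from the two-forest identity of Richman, Shokrieh and Wu [18, Theorem C and (5.12)]; related estimates occur in Cinkir [7]. We include the weighted computation.

**Lemma 9.1.** *In a connected network with conductances $c_e$ and effective resistances $R_e$, every spanning tree $F$ satisfies*
$$\sum_ec_eR_e^2\le4\sum_{e\in F}R_e.$$

*Proof.* Weight each forest by the product of its conductances. Let $\kappa$ and $\kappa_2$ be the total weights of the spanning forests with one and with two components. The two-forests separating the ends of $e$ have weight $\kappa R_e$. Every two-forest separates the ends of some edge of $F$, so $\kappa_2/\kappa\le\sum_{e\in F}R_e$.

Fix a root, and let $J$ be the inverse of the reduced Laplacian, extended by zero at the root. Consider the component of a two-forest that misses the root. By the matrix-tree theorem, it contains the vertex $v$ with total weight $\kappa J_{vv}$. It contains the edge $e=uv$ with total weight $\kappa c_e(J_{uu}J_{vv}-J_{uv}^2)$. This component has one more vertex than edges, so
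$$\kappa_2/\kappa=\sum_vJ_{vv}-\sum_{e=uv}c_e(J_{uu}J_{vv}-J_{uv}^2).$$
For non-root $v$ we have $\sum_{e=uv}c_e(J_{vv}-J_{uv})=1$. Multiply $J_{vv}$ by this expression, and write $\alpha_e=J_{uu}-J_{uv}$ and $\beta_e=J_{vv}-J_{uv}$. Then
$$\kappa_2/\kappa=\sum_ec_e(\alpha_e^2-\alpha_e\beta_e+\beta_e^2)\ge\tfrac14\sum_ec_e(\alpha_e+\beta_e)^2.$$
Finally, $\alpha_e+\beta_e=R_e$. ∎

**Lemma 9.2.** *From the flow $f$ of Proposition 8.1 one can construct a random multigraph $Y$ on the depots, and a flow $f'$ on $Y$, such that $\partial f'=\hat b$ and $|f'_e|_\infty\le1$ on every edge. All degrees in $Y$ are at most $k^{33}(k^{62}+1)$. Conditionally on $f$ and $F$,*
$$\mathbb E\,d(Y)=O\big(\|f\|+k^{1/3}d(F)\big).$$

*Proof.* We perform ten rounds. In one round, let $f\ne0$ be the current flow, and put $x_e=|f_e|_\infty$ and $X=\|f\|$. Give each edge $e$ in its support the resistance $d(e)/x_e$. Add separate copies of the edges of $F$, with resistances $\varepsilon d(e)$, where $\varepsilon d(F)=X/k$.

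Apply Lemma 9.1 in each region. By Cauchy–Schwarz, summing over the support of $f$,
$$\sum_ex_eR_e\le\Big(X\sum_e\frac{x_e}{d(e)}R_e^2\Big)^{1/2}\le\frac{2X}{\sqrt k}. \tag{9.1}$$

Buy $N_e$ copies of $e$, each carrying $f_e/x_e$, where the $N_e$ are independent Poisson variables with means $x_e$. Let $u^e$ be the unit electrical flow between the ends of $e$, oriented like $e$. The correction
$$g=\sum_e(x_e-N_e)\,(f_e/x_e)\,u^e$$
restores the net outflow $\partial f$.

Nemirovski's inequality [9] states that independent centred vectors $Z_e\in\mathbb R^I$ satisfy $\mathbb E|\sum Z_e|_\infty^2\le O(\log k)\sum\mathbb E|Z_e|_\infty^2$. Apply it on every edge $a$, multiply by the resistance of $a$, and sum. Since $u^e$ has energy $R_e$, (9.1) yields
$$\mathbb E\sum_{a\in\operatorname{supp}f}\frac{d(a)}{x_a}|g_a|_\infty^2=\tilde O(k^{-1/2})X,\qquad\mathbb E\sum_{a\in F}d(a)|g_a|_\infty^2=\tilde O(k^{1/2})d(F). \tag{9.2}$$
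By Cauchy–Schwarz, these two portions of $g$ have expected norms $\tilde O(k^{-1/4})X$ and $\tilde O(k^{1/4})d(F)$.

To control degrees, we discard three things:

* $g_a$ on edges of $\operatorname{supp}f$ with $|g_a|_\infty>k^3x_a$;
* $g_a$ on edges of $F$ with $|g_a|_\infty>k^3$;
* all bought copies, with their flow, at depots $D$ incident with more than $k^3(\deg_f(D)+1)$ of them.

By Markov's inequality, a given copy is discarded with probability at most $2k^{-3}$. Together with (9.2), this shows that the discarded flow has expected norm $O(k^{-2})(X+d(F))$.

Buy $\lceil|g_a|_\infty\rceil$ copies of each $a\in F$ to carry the remaining correction there. The remaining correction on $\operatorname{supp}f$ is the flow for the next round.

Each round multiplies the expected norm by at most $k^{-1/5}$, and the degrees of the flow by at most $k^3$. Let $f$ again denote the initial flow. After ten rounds, the bought multigraph $Y_0$ has expected length $O(\|f\|+k^{1/3}d(F))$ and degrees at most $40k^{30}(k^{62}+1)$. The discarded flows and the last current flow have total expected norm $O(k^{-2})(\|f\|+d(F))$.

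For each class, solve a minimum-cost flow problem for $\hat b_i$. The edges of $Y_0$ are free and have capacity one, while any further flow is paid for by length. The cost is at most the total norm just estimated. Since $t\hat b$ is integral, there is an optimum in multiples of $1/t$.

Shortcut the paid flow to direct edges from its sources to its sinks, and buy one edge for each amount $1/t$. Over all classes, this adds expected length $O(t/k)(\|f\|+d(F))$. It adds degree at most $kt(k^{60}+\deg_{Y_0}(D))$ at $D$. The stated bounds follow. ∎

By Proposition 8.1 and (8.3), and since $\frac13+\frac18<\frac12$,
$$\mathbb E\,d(Y)=O(\sqrt k\,G). \tag{9.3}$$

## 10. Assembling the cliques

A *link* is a pair of hubs. Its length is the distance between their base graphs. We construct links carrying a flow with net outflow $b$. Every hub will lie in $O(\log k)$ links and send out at most $1/2$ of each class.

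**Junctions.** For every $m$, one can construct a bounded-degree multigraph on $m$ nodes in which each set $S$ is left by at least $\min\{|S|,m-|S|\}$ edges. Such graphs are obtained from the expanders of [12] by merging nodes and repeating edges.

Suppose a list of $m$ hubs, possibly with repetitions, has vector supplies that sum to zero and have maximum norm at most $a$. Place this multigraph on the list and regard its edges as links. By the max-flow min-cut theorem, the supplies can be routed with at most $a$ of each class on each link. We call this a *junction*. For any point $o$, its total length is at most a constant times the sum of the distances from $o$ to the base graphs on the list.

**Inside a cluster.** Let $C$ be a cluster on which $b\ne0$, and choose $j_C$ with $\rho_C\le2^{j_C}<2\rho_C$. Fakcharoenphol, Rao and Talwar [10] construct random nested partitions $\mathcal C_j$ of $C$, for $j\le j_C$, with $\mathcal C_{j_C}=\{C\}$. The sets of $\mathcal C_j$ have diameter at most $2^j$, and
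$$\mathbb E\sum_j2^j\,1[\mathcal C_j\text{ separates }u,v]=O(\log|C|)\,d(u,v).$$
Put $N_C=\sum_j2^j\sum_{S\in\mathcal C_j}|b(S)|_\infty$.

Take a flow attaining $\|b\|_{\bar d}$, and bound $|b(S)|_\infty$ by the flow across $\delta(S)$. Per unit of flow, an edge inside $C$ contributes $O(\log k)$ times its length in expectation, and an edge leaving $C$ contributes $O(\rho_C)$. So (7.3) gives
$$\mathbb E\sum_CN_C=\tilde O(k^{1/8})G. \tag{10.1}$$

For each set $S$ in these partitions, choose $m_S=\lceil|b(S)|_\infty/\gamma\rceil$ distinct hubs of $S$ as its *ports*. There are enough hubs, because $|b(h)|_\infty\le\gamma$. Since $tb$ is integral, $m_S\le2t|b(S)|_\infty$.

Let $j_1$ be the highest level at which some $b(S)\ne0$. Then $2^{j_1}\le tN_C$. Put $j_0=j_1-\lceil\log_2K\rceil$. For each $S\in\mathcal C_{j_0}$, one junction moves the charges of its hubs evenly onto its ports. At each higher level, up to $\min\{j_1+1,j_C\}$, one junction per set moves the charges from the ports of its children evenly onto its own ports.

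These junctions have total length $O(tN_C)$, and all their supplies are at most $\gamma$. Each hub lies in $O(\log k)$ of their links and sends $O(\gamma\log k)=o(1)$ of each class. Afterwards $b(C)$ is spread evenly over the ports of $C$, and $m_C\rho_C=O(tN_C)$.

**Between depots.** Regard each hub as holding itself with weight one, in addition to its tokens. It then holds total weight at most $2k$. Let depot $D$ claim from hub $h$ the weight that $h$ holds in the pool of $D$, divided by $4k$.

Each hub is claimed at most once in total, and each depot claims at least $K/(4k)$. By integrality of bipartite flows, the depots receive disjoint sets of $\lfloor k^{99}/4\rfloor$ hubs, called *relays*. The base graph of a relay of $D$ meets the pool of $D$, and so lies within distance $4s(D)$ of $D$.

Let $q$ be a sufficiently large absolute constant. Replace every edge $DD'$ of $Y$ by $q$ links between unused relays of $D$ and of $D'$, each carrying a fraction $1/q$ of its flow. The degree bound in Lemma 9.2 leaves enough relays. Each of these links has length at most $5d(D,D')$.

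At each depot $D$, install one junction on the ports of its clusters and on its used relays. A port supplies its charge, and a relay demands the flow leaving along its link. These amounts balance because $\partial f'=\hat b$, and each is at most $1/q$. The junction has length
$$O\Big(\sum_{C\text{ in }D}m_C\rho_C+q\,s(D)\deg_Y(D)\Big).$$

The links now carry a flow with net outflow $b$. Each hub sends $O(1/q)+o(1)\le1/2$ of each class, and lies in $O(\log k)$ links. Since $d(D,D')\ge s(D)+s(D')$, the total length of the links is $O(d(Y)+t\sum_CN_C)$.

**The assignment.** For each link $hh'$, add to the graph of $h$ a copy of $T_{h'}$ and a shortest edge between $T_h$ and $T_{h'}$. Do the same for $h'$. Call the resulting connected graphs $T'_h$.

Every hub holds at least $1-\gamma\ge1/2$ of each class. It can therefore supply its entire outflow from fractions of its own tokens. After these transfers, every hub $h$ holds exactly one unit of each class, supported on vertices of $T'_h$.

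For each $i\in I$, this is a fractional perfect matching between $X_i$ and the hubs, in which $x$ is matched to $h$ only if $x\in T'_h$. Its support contains an integral perfect matching. Together, these $k-1$ matchings define an assignment $M$ in which the clique of $h$ lies in $T'_h$.

Doubling $T'_h$ and shortcutting gives a tour of that clique. By (7.2), (9.3) and (10.1), the expected total length of the tours is at most
$$2\,\mathbb E\sum_hd(T'_h)=O\Big(\log k\;\mathbb EW+\mathbb E\,d(Y)+t\,\mathbb E\sum_CN_C\Big)=O(\sqrt k\,G). \tag{10.2}$$

The Poisson process of Section 7 is needed only up to time $2t$ and until every vertex has been hit $t$ times. This takes expected time $O(t+\log|V|)$ at total rate $p$. All other steps consist of moat growing, the algorithms of [6, 10, 12], linear programs, linear systems, sampling and matchings, and take expected polynomial time. The dual analysis of Section 8 is not part of the algorithm. With the reductions of Section 2, this proves Theorem 3.1. ∎

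## References

[1] E.M. Arkin, A. Banik, P. Carmi, G. Citovsky, S. Jia, M.J. Katz, T. Mayer and J.S.B. Mitchell, Network optimization on partitioned pairs of points, arXiv:1710.00876 (2017).

[2] H.-J. Bandelt, Y. Crama and F.C.R. Spieksma, Approximation algorithms for multi-dimensional assignment problems with decomposable costs, Discrete Appl. Math. 49 (1994) 25–50.

[3] M. Bateni, M. Hajiaghayi and D. Marx, Approximation schemes for Steiner forest on planar graphs and graphs of bounded treewidth, J. ACM 58 (2011); arXiv:0911.5143.

[4] G. Calinescu, H. Karloff and Y. Rabani, Approximation algorithms for the 0-extension problem, SIAM J. Comput. 34 (2005) 358–372.

[5] R. Carr and S. Vempala, Randomized metarounding, Random Structures Algorithms 20 (2002) 343–352.

[6] M. Charikar, C. Chekuri, T. Cheung, Z. Dai, A. Goel, S. Guha and M. Li, Approximation algorithms for directed Steiner problems, J. Algorithms 33 (1999) 73–91.

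[7] Z. Cinkir, The tau constant and the edge connectivity of a metrized graph, Electron. J. Combin. 19 (2012).

[8] Y. Crama and F.C.R. Spieksma, Approximation algorithms for three-dimensional assignment problems with triangle inequalities, European J. Oper. Res. 60 (1992) 273–279.

[9] L. Dümbgen, S. van de Geer, M. Veraar and J.A. Wellner, Nemirovski's inequalities revisited, Amer. Math. Monthly 117 (2010) 138–160.

[10] J. Fakcharoenphol, S. Rao and K. Talwar, A tight bound on approximating arbitrary metrics by tree metrics, J. Comput. System Sci. 69 (2004) 485–497.

[11] D.A. Freedman, On tail probabilities for martingales, Ann. Probab. 3 (1975) 100–118.

[12] O. Gabber and Z. Galil, Explicit constructions of linear-sized superconcentrators, J. Comput. System Sci. 22 (1981) 407–420.

[13] M.X. Goemans and D.P. Williamson, A general approximation technique for constrained forest problems, SIAM J. Comput. 24 (1995) 296–317.

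[14] B. Grünbaum, Projection constants, Trans. Amer. Math. Soc. 95 (1960) 451–465.

[15] M.P. Johnson, Red-blue-partitioned MST, TSP, and matching, arXiv:1807.08065 (2018).

[16] J. Kleinberg and É. Tardos, Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields, J. ACM 49 (2002) 616–639.

[17] M. Queyranne and F.C.R. Spieksma, Approximation algorithms for multi-index transportation problems with decomposable costs, Discrete Appl. Math. 76 (1997) 239–253.

[18] H. Richman, F. Shokrieh and C. Wu, Counting two-forests and random cut size via potential theory, arXiv:2308.03859 (2023).
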